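# A universal rate of convergence for the exposure effect under spatial confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Ogburn and Datta proved that generalized least squares (GLS) consistently estimates a linear exposure effect under confounding by any continuous function of space, provided that the exposure contains noise. We ask whether the same assumptions, with nothing added, allow a rate of convergence or a valid confidence interval. We first show that GLS provides neither. We then prove our main result: another estimator has error $o_p(\log\log n/\log n)$ for every continuous confounder and all error distributions allowed by the model. A ball of radius $\log\log n/\log n$ around it therefore has coverage tending to one. This order is optimal both for estimators and for confidence sets. Finally, we show that for a scalar exposure, Gaussian noise is the only worst case. For every other noise distribution with finite variance, the same estimator converges faster than every power of $1/\log n$.

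## 1 Introduction

"Spatial confounding" arises when an unobserved function of location affects an exposure and an outcome together. Gilbert et al. (2025) showed that GLS with a Matérn working covariance and a nugget removes the resulting bias under infill asymptotics. They require only continuous spatial functions and independent errors with finite variances. Their simulations also show that GLS intervals can cover poorly, and they leave valid interval estimation open. In this paper we ask how much more than consistency their assumptions can deliver.

Existing rates need stronger assumptions. Rice (1986), Robinson (1988), Dupont et al. (2022) and Wiecha et al. (2025) impose quantitative smoothness on the unknown functions. Bolin and Wallin (2024), Datta and Stein (2025) and Huang (2026) study spatial exposures through their smoothness relative to a residual random field. Results for black-box regression methods bound the error in the slope in terms of the errors of the fitted regression functions (Gu et al., 2026; Hu and Simchi-Levi, 2026). Under continuity alone, those errors can vanish arbitrarily slowly.

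Mackey et al. (2018) and Jin et al. (2025) discovered that independent non-Gaussian exposure noise with enough moments makes the slope less sensitive to such errors. For Gaussian noise and regression errors $e_1,e_2$, however, the upper bound of Jin et al. remains $e_1e_2+n^{-1/2}$, and they prove it optimal up to a factor $\{\log(1/e_1)/\log n\}^3$. Ritov and Bickel (1990) had already shown that, without smoothness, the slope of a partially linear model cannot be estimated at any polynomial rate. In classification and entropy estimation, universal consistency comes with no rate at all (Devroye, 1982; Antos and Kontoyiannis, 2001). One might expect the same here.

That expectation is correct for GLS, and for every estimator that stays consistent when the two errors are merely uncorrelated. Our main result shows that it is wrong for the model itself. Write

$$\rho_n=\frac{\log\log n}{\log n}.$$

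There is an estimator with error $O_p(r_n)$ throughout the model of Gilbert et al. **if and only if** $\liminf_n r_n/\rho_n>0$. The optimal width of a valid confidence set also has order $\rho_n$. To our knowledge, no rate and no shrinking valid confidence set were previously known for this model. We further show that the rate improves whenever no linear combination of the exposure noise is Gaussian, with no moment assumption beyond a finite variance.

Several of our tools come from earlier work. The characteristic function identity that starts the upper bound, and its combination with polynomial approximation, are used by Gassiat et al. (2022) for deconvolution with unknown noise. Here a wrong slope prevents the noise from cancelling out of that identity, and the main task is to control this possibly heavy-tailed noise. The use of independence to identify linear coefficients goes back to the Darmois–Skitovich theorem (Kagan et al., 1973). Our lower bound uses Gaussian quadrature as in Wu and Yang (2020), who obtain the order $\rho_n$ for the variance of a Gaussian mixture. It also uses the device of hiding noise in a rapidly varying function (Ritov and Bickel, 1990; Shah and Peters, 2020) and a standard Baire category argument.

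## 2 Data generation process

### 2.1 Outcome and exposure models

Let $\mathcal R\subset\mathbb R^d$ be compact and convex. The locations $S_1,\dots,S_n$ are i.i.d. from a density $f_S$ whose support is $\mathcal R$. We observe $(S_i,X_i,Y_i)$, where $X_i\in\mathbb R^p$ and

$$Y_i=X_i^\top\beta^*+g(S_i)+\epsilon_i,\qquad X_i=h(S_i)+\eta_i. \tag{1}$$

The functions $g$ and $h$ are continuous. The pairs $(\eta_i,\epsilon_i)$ are i.i.d., independent of the locations, and have zero means and finite variances. Moreover,

$$\operatorname{var}(\eta)\succ O,\qquad \eta\perp\epsilon. \tag{2}$$

These are the assumptions of Theorem 1 of Gilbert et al. (2025). A *data generation process* (DGP) is any distribution satisfying them. In a *relaxed DGP*, the independence in (2) is replaced by $\operatorname{cov}(\eta,\epsilon)=0$.

### 2.2 Universal rates and valid confidence sets

A positive sequence $r_n$ is a *universal rate* if a single estimator has error $O_p(r_n)$ under every DGP. A confidence set $C_n$ is *valid* at level $1-\alpha$ on a family of DGPs if $\liminf_n\operatorname{pr}(\beta^*\in C_n)\ge1-\alpha$ under each member. Confidence sets are taken to be closed and measurable.

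Continuous functions carry the supremum norm. A property is *generic* if it holds outside a countable union of closed sets with empty interior. By Baire's theorem, a generic property holds on a dense set. We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first coordinate vector. All proofs are in the Supplement.

## 3 Estimators and their rates of convergence

### 3.1 Estimators

The GLS estimator is

$$\hat\beta_{GLS}=(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}Y,\qquad \Sigma=K+\tau^2I,$$

where $K$ comes from a fixed Matérn or squared exponential kernel and $\tau^2>0$. We refine it by choosing the slope that needs the least leftover confounding to explain the data.

First, we residualize. At each point of $\mathcal R$, take the smallest closed ball centered there that contains at least $n^{2/3}$ of the first $\lfloor n/2\rfloor$ locations. Let $\hat h$ and $\hat q$ at that point be the averages of the corresponding $X_i$ and $Y_i$. For $i>n/2$, put

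$$\tilde X_i=X_i-\hat h(S_i),\qquad \tilde Y_i=Y_i-\hat q(S_i).$$

Let $P_n^b$ be the empirical distribution of the pairs $(\tilde X_i,\tilde Y_i-b^\top\tilde X_i)$.

Next, we measure the confounding in these pairs. Let $\mathcal N_\delta$ be the set of laws on $\mathbb R^p\times\mathbb R$ of

$$(\eta'+u',\ \epsilon'+v'),$$

where $\eta'$, $\epsilon'$ and $(u',v')$ are mutually independent and $|u'|,|v'|\le\delta$. The dependence between $u'$ and $v'$ is unrestricted. Define $\operatorname{dist}(P,Q)=\sup_f|\int f\,dP-\int f\,dQ|$, where $f(x,y)$ ranges over

$$
\begin{aligned}
&\exp\{i(t^\top x+sy)\}, && |t|\le1,\ |s|\le1,\\
&\chi(a^\top x-c)\,\Phi(y-c'), && |a|=1,\ c,c'\in[-\infty,\infty).
\end{aligned}\tag{3}
$$

Here $\chi(x)=\min(1,x_+)$ and $\Phi$ is the standard normal distribution function. Set

$$\hat\delta(b)=\inf\{\delta>0:\operatorname{dist}(P_n^b,Q)<n^{-1/3}\text{ for some }Q\in\mathcal N_\delta\}.$$

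The *minimal confounding estimator* $\hat\beta_{MC}$ is a point of the open unit ball around $\hat\beta_{GLS}$ at which $\hat\delta$ is within $1/n$ of its infimum over that ball. The function $\hat\delta$ is finite and upper semicontinuous in $b$ and the residuals. Taking the first qualifying point in a fixed enumeration of $\mathbb Q^p$ therefore gives a measurable estimator.

### 3.2 Arbitrarily slow convergence of GLS

**Proposition 1.**

*(a) The GLS estimator is consistent under every relaxed DGP.*

*(b) Let $C_n$ be any confidence set with $\sup_{b\in C_n}|b-\beta^*|\to_p0$ under every relaxed DGP. Fix $\beta^*$, $f_S$, and independent errors with Lebesgue densities. Then, for generic $(g,h)$,*

$$\liminf_n\operatorname{pr}(\beta^*\in C_n)=0.$$

Given any $r_n\to0$, take $C_n$ to be the ball of radius $r_n^{1/2}$ around $\hat\beta_{GLS}$. It follows that the GLS error is generically not $O_p(r_n)$. Nor can GLS intervals be repaired by a new standard error, if that standard error tends to zero under relaxed DGPs.

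The same reasoning applies to every estimator with property (a). A universal rate must therefore use more about the errors than their lack of correlation.

### 3.3 A universal rate under spatial confounding

We now state the main result.

**Theorem 1.** *Under every DGP satisfying (1) and (2),*

$$\hat\beta_{MC}-\beta^*=o_p(\rho_n).$$

*Consequently, for every fixed $c>0$, the ball of radius $c\rho_n$ around $\hat\beta_{MC}$ contains $\beta^*$ with probability tending to one.*

The theorem requires no modulus of continuity, no known bound on $g$ or $h$, and no lower bound on the sampling density. The unknown error distributions may be Gaussian, discrete or heavy-tailed. Rejecting $\beta^*=0$ when $|\hat\beta_{MC}|>\rho_n$ gives a test whose error probability tends to zero under every DGP.

We give the intuition for $p=1$. After residualization, the remaining confounding is eventually bounded by any fixed $\delta>0$, although we cannot say how soon. Consider a wrong slope $b=\beta^*-\Delta$, and reweight the population by $\exp\{r(\tilde Y-b\tilde X)\}$. If the residual law belonged to $\mathcal N_\delta$, this would leave the law of $\eta'$ unchanged and move the mean of $\tilde X$ by at most $2\delta$. In fact the weight contains the factor $\exp(r\Delta\eta)$, which moves that mean by roughly $r\Delta\operatorname{var}(\eta)$. The wrong slope is exposed once $r\Delta$ is a large multiple of $\delta$.

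The exponential moments in this argument need not exist. The proof removes $\epsilon$ using characteristic functions, and shows that a wrong slope can fit only if $\eta$ may be truncated. Analytic continuation then reaches $r$ of order $1/(\delta\rho_n)$, which gives $|\Delta|\lesssim\delta^2\rho_n$.

### 3.4 Optimality of the rate

Fix $f_S$. Let $\Theta$ be the family of DGPs in which the coordinates of $(\eta,\epsilon)$ are independent Gaussians. It is parametrized by $(\beta^*,g,h)$ and the $p+1$ positive variances.

**Theorem 2.**

*(a) Fix the variances, any estimator $\tilde\beta$, and any positive sequence with $\liminf_n r_n/\rho_n=0$. For generic $(\beta^*,g,h)$, the error $\tilde\beta-\beta^*$ is not $O_p(r_n)$.*

*(b) Let $C_n$ be valid at level $1-\alpha$ on $\Theta$, and let $\alpha<\alpha'<1/2$. For every $\theta$ in an open dense subset of $\Theta$, there is $c(\theta)>0$ such that*

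$$\liminf_n\operatorname{pr}_\theta\{\operatorname{diam}C_n\ge c(\theta)\rho_n\}\ge1-2\alpha'.$$

*(c) If $g$ and $h$ instead range over $L_2(f_S)$, with its norm, then the conclusion of (a) holds for every $r_n\to0$.*

Theorem 1 and part (a) give the characterization of universal rates stated in the Introduction.

The open set in (b) contains DGPs with polynomial $g$ and $h$. Validity for all continuous confounders therefore forces logarithmic width even at some very smooth ones.

Part (c) identifies what continuity contributes. It makes the leftover confounding uniformly small, and without it no universal rate exists.

### 3.5 Non-Gaussian exposure noise

**Theorem 3.** *Consider a DGP in which $a^\top\eta$ is non-Gaussian for every $a\ne0$. Then, for every $M>0$,*

$$\hat\beta_{MC}-\beta^*=o_p\{(\log n)^{-M}\}.$$

For a scalar exposure, Theorems 2 and 3 show that the Gaussian is the only exposure noise that can force the rate $\rho_n$, or any other power of $1/\log n$. The estimator does not need to know which case holds. Unlike the cumulant methods of Jin et al. (2025), Theorem 3 applies even when the third moment is infinite. We do not claim that its rate is sharp for any particular non-Gaussian law.

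### 3.6 Rates under endogeneity

**Corollary 1.** *Theorems 1 and 3 remain true when $(g,h)$ is a random function with almost surely continuous paths, independent of the errors and locations.*

This follows by conditioning on $(g,h)$ and applying dominated convergence, since the rates do not depend on the path.

## 4 Conclusion

The assumptions under which GLS is known to be consistent also permit valid, shrinking confidence sets. Their optimal width has order $\log\log n/\log n$, which is also the best universal rate of estimation. No universal rate survives if continuity is weakened to square integrability, or if independence of the errors is weakened to zero correlation.

These results describe what is possible in the model. The guarantees are pointwise in the DGP, and we give no efficient algorithm for $\hat\beta_{MC}$. The slowness of the optimal rate shows that intervals of the usual width must rest on further assumptions. For a vector exposure, the best rate for a given noise law with both Gaussian and non-Gaussian projections is not determined here, although Theorem 1 covers such laws.

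# Supplementary materials

## S1 Slow convergence of GLS: Proof of Proposition 1

**(a)** Gilbert et al. (2025, Section S4) prove that

$$n^{-1}f^\top\Sigma^{-1}f\to_p0,\qquad f=(f(S_1),\dots,f(S_n))^\top,$$

for every continuous function $f$. This statement involves only the locations.

Write $\tau^2\Sigma^{-1}=I-H$, where $H=K\Sigma^{-1}\succeq O$. Let $\lambda_j$ be the summable Mercer eigenvalues of the kernel, and let $K_L$ be the matrix formed from its first $L$ Mercer terms. Since $K_L$ has rank at most $L$ and $K-K_L\succeq O$,

$$E\operatorname{tr}H\le L+\tau^{-2}E\operatorname{tr}(K-K_L)=L+n\tau^{-2}\sum_{j>L}\lambda_j.$$

Hence $E\operatorname{tr}H=o(n)$. Each column $e$ of the $n\times(p+1)$ matrix of errors therefore satisfies $e^\top He=o_p(n)$. The Cauchy–Schwarz inequality and the law of large numbers now give

$$n^{-1}X^\top\Sigma^{-1}X\to_p\tau^{-2}\operatorname{var}(\eta),\qquad n^{-1}X^\top\Sigma^{-1}(g+\epsilon)\to_p\tau^{-2}\operatorname{cov}(\eta,\epsilon)=0.$$

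**(b)** Let

$$\mathcal F_N=\{(g,h):\operatorname{pr}(\beta^*\in C_n)\ge1/N\text{ for all }n\ge N\}.$$

Because the errors have densities, the law of the data is continuous in $(g,h)$ in total variation. Thus $\mathcal F_N$ is closed, and it suffices to show that it has empty interior.

Suppose that $(g,h)$ is an interior point. For some $\delta>0$, the set $\mathcal F_N$ contains $(g+z,h+ze_1)$ for every continuous $z$ with $|z|\le\delta$. Apply Lemma 1 below with $Z$ uniform on $\{-\delta,\delta\}$. For each $n\ge N$, the bound $\operatorname{pr}(\beta^*\in C_n)\ge1/N$ then also holds when the errors are $(\eta+Ze_1,\epsilon+Z)$.

Put

$$\eta''=\eta+Ze_1,\qquad \gamma=\delta^2\operatorname{var}(\eta'')^{-1}e_1\ne0,\qquad \epsilon''=\epsilon+Z-\gamma^\top\eta''.$$

Then $\operatorname{cov}(\eta'',\epsilon'')=0$ and

$$Y=X^\top(\beta^*+\gamma)+(g-\gamma^\top h)(S)+\epsilon''.$$

This is a relaxed DGP with slope $\beta^*+\gamma$. Under it, $\operatorname{pr}(\beta^*\in C_n)\to0$, a contradiction. ∎

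**Lemma 1.** *Fix $n$, and let $Z$ be a random vector with finitely many values. There are random continuous functions $z_j$ on $\mathcal R$, independent of the locations, such that $(S_i,z_j(S_i))_{i\le n}$ converges in total variation to $(S_i,Z_i)_{i\le n}$ as $j\to\infty$. Here the $Z_i$ are i.i.d. copies of $Z$, independent of the locations. At every point, $|z_j|\le\max|Z|$ and $E|z_j|^2\le E|Z|^2$.*

*Proof.* Partition space into cubes of side $1/j$ and give each cube an independent copy of $Z$. Multiply by a continuous cutoff with values in $[0,1]$ that vanishes on the cube boundaries and equals one outside a set of $f_S$-probability at most $1/j$. With probability tending to one, the $n$ locations lie in different cubes and the cutoff equals one at all of them. ∎

## S2 The universal rate: Proof of Theorem 1

We first introduce some definitions. Let $\mu=\min_{|a|=1}E|a^\top\eta|$, which is positive by (2). In this section and in Section S4,

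$$0<\delta\le\min(1/20,\ \mu/24),\qquad \ell=\log(1/\zeta).$$

Call $\Delta\in(0,2]$ *admissible* for $(\delta,\zeta)$ if there are a unit vector $a$, a pair $(u,v)$ independent of $(\eta,\epsilon)$ with $|u|,|v|\le\delta$, and a law $Q\in\mathcal N_\delta$, such that the law $P$ of

$$\big(\eta+u,\ \epsilon+v+\Delta a^\top(\eta+u)\big)\tag{S1}$$

satisfies $\operatorname{dist}(P,Q)\le\zeta$. Let $\omega(\delta,\zeta)$ be the supremum of the admissible values, or zero if there are none.

*Proof of Theorem 1.* We show that, for every fixed $\delta$,

$$\operatorname{pr}\{|\hat\beta_{MC}-\beta^*|\le\omega(\delta,2n^{-1/3})\}\to1.\tag{S2}$$

Lemma 2 below bounds $\omega(\delta,2n^{-1/3})$ by $4\cdot10^5\delta^2\rho_n/\mu^2$ for large $n$. Since $\delta$ can be arbitrarily small, the theorem follows.

Put $q=h^\top\beta^*+g$. The radii of the balls defining $\hat h$ and $\hat q$ tend to zero uniformly in probability, by compactness and the full support of $f_S$. Balls form a Vapnik–Chervonenkis (VC) class and the errors have finite variances. Hence the sums of the errors over balls are uniformly $O_p(n^{1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Each average has at least $n^{2/3}$ terms, so uniform continuity gives

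$$\|\hat h-h\|_\infty+\|\hat q-q\|_\infty\to_p0.$$

Condition on the first half of the sample, and put

$$u=(h-\hat h)(S),\qquad v=(q-\hat q)(S)-u^\top\beta^*.$$

With probability tending to one, $|u|,|v|\le\delta/2$ for every value of $S$. For $b=\beta^*-\Delta a$, the conditional law $P^b$ of $(\tilde X,\tilde Y-b^\top\tilde X)$ is that of (S1). In particular, $P^{\beta^*}\in\mathcal N_{\delta/2}$.

We also have

$$\sup_{|b-\beta^*|\le2}\operatorname{dist}(P_n^b,P^b)=O_p(n^{-1/2}).$$

Indeed, the exponentials in (3) are Lipschitz in the bounded parameter $(t,s,b)$, with a Lipschitz constant whose second moment is bounded. The other functions are products of two bounded monotone transforms of affine functions, and so have polynomial uniform covering numbers. Theorems 2.7.11, 2.14.1 and 2.14.2 of the same book give the bound.

Finally, $|\hat\beta_{GLS}-\beta^*|<1$ with probability tending to one. Thus, with probability tending to one,

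$$\hat\delta(\beta^*)\le\delta/2,\qquad \hat\delta(\hat\beta_{MC})<\delta,\qquad |\hat\beta_{MC}-\beta^*|<2,$$

and $P^{\hat\beta_{MC}}$ is within $2n^{-1/3}$ of a member of $\mathcal N_\delta$. This proves (S2). ∎

**Lemma 2.** *For every fixed $\delta$ as above,*

$$\limsup_{\zeta\to0}\ \frac{\ell}{\log\ell}\,\omega(\delta,\zeta)\le\frac{10^5\delta^2}{\mu^2}.$$

*Proof.* Take an admissible $\Delta$ and its associated variables. Realize the variables defining $Q$ independently of those defining $P$. Write $\xi=a^\top\eta$, and from now on write $u,u'$ for the scalars $a^\top u,a^\top u'$. Put

$$T=\xi+u,\qquad V=\epsilon+v+\Delta T,\qquad T'=a^\top\eta'+u',\qquad V'=\epsilon'+v'.$$

Constants $C$ depend only on $\delta$ and the laws of $\eta$ and $\epsilon$. Choose such a constant $L_0$ with

$$\operatorname{pr}(|\eta|\le L_0-2)\ge1/2,\qquad E(|\eta|;|\eta|>L_0)\le\delta.$$

*Step 1: truncation.* Let $J=E\Phi(V')$, and let $f$ be any function of the form $\chi(\pm x-c)$. We have $\epsilon'\perp T'$ and

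$$V'-2\delta\le\epsilon'-\delta\le V'\le\epsilon'+\delta\le V'+2\delta.$$

Therefore

$$E\{f(T')\Phi(V'-2\delta)\}\le J\,Ef(T')\le E\{f(T')\Phi(V'+2\delta)\}.$$

Transfer these inequalities from $Q$ to $P$, and integrate out $\epsilon$. In terms of the continuous, strictly increasing function $\Psi(y)=E\Phi(\epsilon+y)$, we obtain

$$E[f(T)\{\Psi(\Delta T-3\delta)-J\}]\le2\zeta,\qquad E[f(T)\{J-\Psi(\Delta T+3\delta)\}]\le2\zeta.$$

In the second inequality take $f(x)=\chi(L_0-x)$. Since $Ef(T)\ge1/2$, this gives $J\le\Psi(\Delta L_0+3\delta)+4\zeta$. In the first take $f(x)=\chi(x-L_0-7\delta/\Delta)$. Then

$$Ef(T)\,\{\Psi(\Delta L_0+4\delta)-\Psi(\Delta L_0+3\delta)\}\le6\zeta.$$

The difference in braces is bounded away from zero over $\Delta\in[0,2]$. The lower tail is treated symmetrically, and so

$$\operatorname{pr}(|\xi|>L)\le C\zeta,\qquad L=L_0+2+7\delta/\Delta.\tag{S3}$$

*Step 2: removing the outcome error.* Let $\varphi=\varphi_a$ be the characteristic function of $\xi$. Fix $s_0\in(0,1/2]$ such that $|Ee^{is\epsilon}|\ge1/2$ for $|s|\le s_0$, and $|\varphi_a(t)-1|\le1/2$ for $|t|\le3s_0$ and all unit $a$. Put $w=v+\Delta u$, so that $|w|\le3\delta$, and define

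$$A(t,s)=Ee^{i(tu+sw)},\qquad B(t,s)=Ee^{i(tu'+sv')}.$$

By independence, the characteristic function $\varphi_Q$ of $(T',V')$ satisfies

$$\varphi_Q(t,s)B(t,0)B(0,s)=\varphi_Q(t,0)\varphi_Q(0,s)B(t,s).$$

The characteristic function of $(T,V)$ is $\varphi(t+\Delta s)A(t,s)Ee^{is\epsilon}$. For real $|t|\le1$ and $|s|\le s_0$, it satisfies the same identity up to an error of $3\zeta$. Dividing by $Ee^{is\epsilon}$ gives $|G(t,s)|\le6\zeta$ on this range, where

$$G(t,s)=\varphi(t+\Delta s)A(t,s)B(t,0)B(0,s)-\varphi(t)\varphi(\Delta s)A(t,0)A(0,s)B(t,s).\tag{S4}$$

Now $G(0,s)=0$, and $|\partial_t^2G|\le C$ because $\eta$ has finite variance. Taylor's formula at $t=\zeta^{1/2}$ yields $|\partial_tG(0,s)|\le C\zeta^{1/2}$. Since $E\xi=0$, direct differentiation gives

$$\partial_tG(0,s)=iE\{(\xi+U)e^{isW}\},$$

where $U=(u-Eu)-(u'-Eu')$ and $W=\Delta\xi+w+v'$. By (S3) and the Cauchy–Schwarz inequality, the entire function

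$$F(z)=E\{(\xi+U)e^{izW};\,|\xi|\le L\}$$

satisfies $|F|\le C\zeta^{1/2}$ on $[-s_0,s_0]$.

*Step 3: continuation to a real exponential weight.* On $\{|\xi|\le L\}$,

$$|W|\le\kappa:=11\delta+(L_0+2)\Delta.$$

Thus $|F(z)|\le Ce^{\kappa|z|}$, with $11\delta\le\kappa\le C$. Take

$$k=\lfloor\ell/(3\log\ell)\rfloor,\qquad r=k/(30\kappa).$$

For small $\zeta$, we have $r\ge s_0$ and $(3r/s_0)^k\le\ell^k\le\zeta^{-1/3}$. Lemma 3 below gives $|F(-ir)|\le Ce^{-k}$. On the other hand, $E(e^{rW};|\xi|\le L)\ge e^{-k/30}/2$.

For small $\zeta$, the mean of $\xi+U$ under the normalized weight $e^{rW}1(|\xi|\le L)$ is therefore at most $\delta$. Since $|U|\le4\delta$ and $\xi$ is independent of $w+v'$, it follows that

$$E\{(\xi-5\delta)e^{r\Delta(\xi-5\delta)};\,|\xi|\le L\}\le0.\tag{S5}$$

*Step 4: the bound on $\Delta$.* For real $x$ and $y\ge0$, we have $xe^{yx}\ge x+yx_+^2$. By the choice of $L_0$,

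$$E(\xi-5\delta;\,|\xi|\le L)\ge-6\delta,\qquad E\{(\xi-5\delta)_+;\,|\xi|\le L\}\ge\frac\mu2-6\delta\ge\frac\mu4.$$

So (S5) implies $r\Delta\mu^2/16\le6\delta$, that is,

$$k\Delta\le2880\,\delta\,\{11\delta+(L_0+2)\Delta\}/\mu^2.$$

As $k\to\infty$, the term in $\Delta$ on the right is absorbed by the left side. All bounds are uniform over admissible choices, and $3\cdot2880\cdot11<10^5$. ∎

**Lemma 3.** *Let $F$ be entire, with $|F(z)|\le Ce^{\kappa|z|}$ everywhere and $|F|\le\gamma$ on $[-s_0,s_0]$. For a positive integer $k$ and $s_0\le r\le k/(30\kappa)$,*

$$\max_{|z|\le r}|F(z)|\le\gamma(3r/s_0)^k+4Ce^{-k}.$$

*Proof.* Cauchy's estimate bounds the $j$th Taylor coefficient by $C(e\kappa/j)^j$. On $|z|\le r$, the Taylor polynomial of degree $k-1$ thus differs from $F$ by at most $2C(e\kappa|z|/k)^k$. In particular, it is bounded by $\gamma+2C(e\kappa s_0/k)^k$ on $[-s_0,s_0]$. By Bernstein's inequality for the growth of a polynomial off an interval, its maximum on $|z|\le r$ is at most $(3r/s_0)^k$ times this bound. Add the remainder and use $3e\kappa r/k\le e/10<e^{-1}$. ∎

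## S3 Optimality: Proof of Theorem 2

All three parts use one construction. Fix a reference value $(\beta,g,h)$. For one observation, consider the residual pair

$$\big(e_1^\top\{X-h(S)\},\ Y-X^\top\beta-g(S)\big).$$

This pair, the location, and the other coordinates of $X-h(S)$ determine the observation.

For a real $\Delta$ and a continuous function $z=(z_1,z_2)$, consider the DGP with

$$\beta'=\beta+\Delta e_1,\qquad h'=h+z_1e_1,\qquad g'=g-\Delta(e_1^\top h+z_1)+z_2.\tag{S6}$$

Give $e_1^\top\eta$ and $\epsilon$ the variances $\sigma_1^2$ and $\sigma_0^2$, and leave the other variances unchanged. The residual pair is then $z(S)$ plus an independent centered Gaussian vector with covariance

$$\Gamma(\Delta,\sigma)=\begin{pmatrix}\sigma_1^2&\Delta\sigma_1^2\\ \Delta\sigma_1^2&\sigma_0^2+\Delta^2\sigma_1^2\end{pmatrix}.$$

Let $\mathbb P_\Gamma$ denote the law of the sample when the residual pair is $N(0,\Gamma)$, independent of the location and the other coordinates.

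Fix $\delta>0$ and let $k=\lceil2/\rho_n\rceil$. Suppose that $\Gamma(\Delta,\sigma)^{-1}$ stays bounded and that $D\succeq O$ has $\|D\|\le\delta^2/(8k)$. Apply Lemma 4 below to each observation, and then Lemma 1. Since $n(C/k)^k=n^{-1+o(1)}$, we obtain the following.

> **(M)** The law $\mathbb P_{\Gamma(\Delta,\sigma)+D}$ is within $o(1)$ in total variation of a mixture of the DGPs (S6) with $\|z\|_\infty\le\delta$.

**(a)** By rescaling, take all variances equal to one. Let

$$\mathcal F_N=\{(\beta,g,h):\operatorname{pr}(|\tilde\beta-\beta|\le Nr_n)\ge2/3\text{ for all }n\ge N\}.$$

These sets cover the parameters at which the error is $O_p(r_n)$. They are closed, by continuity in total variation and the reverse Fatou lemma.

Suppose that the reference value is interior to $\mathcal F_N$. Take $\Delta=\delta^2/(24k)$ and $\Gamma_*=(1+2\Delta)I$. Both $\Gamma_*-\Gamma(0,\sigma)$ and $\Gamma_*-\Gamma(\Delta,\sigma)$ are positive semidefinite with norm at most $3\Delta$. By (M), there are two mixtures at total variation distance $o(1)$, with slopes $\beta$ and $\beta+\Delta e_1$.

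For small $\delta$ and large $n$, both mixtures are supported in $\mathcal F_N$. Along a subsequence, $2Nr_n<\Delta$. The two mixtures then give probability at least $2/3$ to two disjoint events, a contradiction.

**(b)** The sets

$$\mathcal F_N=\{\theta:\operatorname{pr}_\theta(\beta^*\in C_n)\ge1-\alpha'\text{ for all }n\ge N\}$$

are closed for the same reason, and they cover $\Theta$. By Baire's theorem, the union of their interiors is dense.

Take a reference value $\theta$ interior to some $\mathcal F_N$, with residual covariance $\Gamma(0,\sigma)$. Let all four entries of $D$ equal $x=\delta^2/(16k)$. For large $n$,

$$\Gamma(0,\sigma)-D=\Gamma(\Delta,\sigma'),\qquad \Delta=-\frac{x}{\sigma_1^2-x},\qquad \sigma'\to\sigma.$$

By (M), the law under $\theta$ is within $o(1)$ of a mixture with slope $\beta+\Delta e_1$. For small $\delta$ and large $n$, this mixture is supported in $\mathcal F_N$. Under $\theta$, the set $C_n$ therefore contains both $\beta$ and $\beta+\Delta e_1$ with probability at least $1-2\alpha'-o(1)$. Finally, $|\Delta|\ge c(\theta)\rho_n$.

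**(c)** Repeat (a) in $L_2(f_S)$, with $k=n$ and a small fixed $\Delta$. Lemmas 1 and 4 again give two mixtures at distance $o(1)$. Now $E\|z\|_{L_2}^2\le\operatorname{tr}D\le6\Delta$. By Markov's inequality, each mixture gives mass at least $0.9$ to $\mathcal F_N$ if $\Delta$ is small enough. Once $2Nr_n<\Delta$, the two disjoint events have probabilities at least $0.6$, a contradiction. ∎

**Lemma 4.** *Let $\Gamma\succ O$ and $D\succeq O$ be $2\times2$ matrices with $x=\|D\|\|\Gamma^{-1}\|\le1$, and let $k\ge2$. There is a random vector $Z$ with finitely many values such that $|Z|^2\le8k\|D\|$ and $E|Z|^2=\operatorname{tr}D$. For an independent $W\sim N(0,\Gamma)$, the law of $W+Z$ is within $2(ex)^k$ of $N(0,\Gamma+D)$ in total variation.*

*Proof.* Let $T$ have the $k$-point Gauss–Hermite distribution. It matches the first $2k-1$ moments of $N(0,1)$, and $|T|\le2\sqrt k$. Let $G\sim N(0,1)$ be independent of $T$, and let $0\le y\le1$. By Mehler's expansion, the chi-squared divergence of $G+y^{1/2}T$ from $N(0,1+y)$ equals

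$$\sum_{j\ge2k}\Big(\frac y{1+y}\Big)^j\frac{\{E\,\mathrm{He}_j(T)\}^2}{j!}.$$

Cramér's inequality $|\mathrm{He}_j(t)|\le1.09\,(j!)^{1/2}e^{t^2/4}$ bounds this by $3(ey)^{2k}$. The total variation distance is thus at most $(ey)^k$.

Write $D=w_1w_1^\top+w_2w_2^\top$ with orthogonal $w_1,w_2$, and take $Z=T_1w_1+T_2w_2$ for independent copies of $T$. Replace $T_1$ and then $T_2$ by standard Gaussians. After whitening and rotation, each replacement is the one-dimensional comparison with some $y\le x$. ∎

## S4 Non-Gaussian noise: Proof of Theorem 3

We keep the notation of Lemma 2 and its proof. Fix a positive integer $M$. By (S2), it suffices to find $\delta$ such that $\omega(\delta,\zeta)\le\ell^{-M}$ for all small $\zeta$. Put

$$R=\ell^{1/4},\qquad m=4M+2.$$

In this section, constants may depend on $m$ and the error laws, but not on $\delta$.

Let $\nu(a)$ be the largest modulus of an $m$th finite difference of $\varphi_a'/\varphi_a$ with equally spaced nodes in $[-s_0,s_0]$. If $\nu(a)=0$, this continuous function is a polynomial, so $\varphi_a$ is the exponential of a polynomial near zero. Marcinkiewicz's theorem states that only Gaussian laws have this property (Kagan et al., 1973). By the hypothesis and continuity,

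$$\nu_0=\min_{|a|=1}\nu(a)>0.$$

Suppose that, for a given $\delta$, there are admissible values $\Delta>\ell^{-M}=R^{-4M}$ along a sequence $\zeta\to0$. By Lemma 2, $\Delta\to0$. We show that $\nu_0\le C\delta$, which is impossible for small $\delta$.

*Step 1: eliminating $\varphi$.* For complex arguments,

$$|A(t,s)-1|,\ |B(t,s)-1|\le e^{\delta(|t|+3|s|)}-1.$$

Both are at most $1/2$ when $|s|\le1$ and $|t|\le1/(5\delta)$. Hence, for $|s|\le1$, the meromorphic function

$$H_s(t)=\frac{A(t,0)B(t,s)}{A(t,s)B(t,0)}$$

has no zeros or poles in $|t|\le1/(5\delta)$, a disc of radius at least $4$. The bound on (S4) gives, for real $|t|\le2s_0$ and $|s|\le s_0$,

$$\frac{\varphi(t+\Delta s)}{\varphi(t)}=\frac{\varphi(\Delta s)A(0,s)}{B(0,s)}\,H_s(t)\,\{1+O(\zeta)\}.\tag{S7}$$

Apply the shifts $\Delta s$ and $\Delta s_0$ in the two possible orders. For real $|t|,|s|\le s_0$, this shows that

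$$\Lambda(t,s):=\frac{H_{s_0}(t+\Delta s)\,H_s(t)}{H_s(t+\Delta s_0)\,H_{s_0}(t)}=1+O(\zeta).$$

Write $\Lambda=F_1/F_2$, where each $F_j$ is a product of eight values of $A$ and $B$. These functions are entire, with $|F_j(t,s)|\le3e^{|t|+2|s|}$, and $|F_j(0,s)|\ge2^{-8}$ for $|s|\le1$. On the real square above, $|F_1-F_2|\le C\zeta$.

Apply Lemma 3 in $s$, with $r=1$ and $k$ a small multiple of $\ell$. This bounds $|F_1-F_2|$ by $Ce^{-c\ell}$ for real $|t|\le s_0$ and complex $|s|\le1$. Apply it again in $t$, with $r=3R$ and $k=\lceil R^3\rceil$. For large $R$,

$$|F_1-F_2|\le Ce^{-R^3}\qquad(|t|\le3R,\ |s|\le1).$$

By Lemma 5(ii) below, $\log|\Lambda(\cdot,s)|=O(e^{-R})$ on this disc outside a set of area $CRe^{-2R}$. On the exceptional set, use Lemma 5(iii) and the Cauchy–Schwarz inequality. Integrating with respect to area, we obtain

$$\int_{|z|\le3R}\big|\log|\Lambda(z,s)|\big|\le CR^3e^{-R}\qquad(|s|\le1).\tag{S8}$$

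*Step 2: cancellation between zeros and poles.* Let $D_s$ be the signed measure that counts the zeros of $H_s$ minus its poles, with multiplicity. Then $\nabla^2\log|H_s|=2\pi D_s$ as distributions. For $|s|\le1$, Lemma 5(i) gives $|D_s|(|z|\le r)\le Cr$ for $r\ge1$.

Let $\mathcal J$ be the set of imaginary parts of the atoms of $D_{s_0}$ in $|z|\le3R$. It has at most $CR$ elements. We can therefore choose $y\in[0,1]$ so that $\Delta y$ is at distance at least $c\Delta/R^2$ from all differences of elements of $\mathcal J$. There is then a smooth function $f:\mathbb R\to[0,1]$ with

$$f=1\text{ on }\mathcal J,\qquad f=0\text{ on }\mathcal J-\Delta y,\qquad \|f\|_{C^2}\le CR^4\Delta^{-2}.$$

Let $\psi$ be smooth and supported in $|z|\le2R$, and put $\psi_1(z)=\psi(z)f(\operatorname{Im}z)$. By the definition of $\Lambda$,

$$
\begin{aligned}
\frac1{2\pi}\int\log|\Lambda(z,iy)|\,\nabla^2\psi_1(z)
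={}&\int\{\psi_1(z-i\Delta y)-\psi_1(z)\}\,dD_{s_0}(z)\\
&-\int\{\psi_1(z-\Delta s_0)-\psi_1(z)\}\,dD_{iy}(z).
\end{aligned}
$$

The first integral on the right equals $-\int\psi\,dD_{s_0}$, by the choice of $f$. In the second, the real shift $\Delta s_0$ leaves $f(\operatorname{Im}z)$ unchanged. Thus (S8) implies

$$\Big|\int\psi\,dD_{s_0}\Big|\le\int|\psi(z-\Delta s_0)-\psi(z)|\,d|D_{iy}|(z)+C\|\psi\|_{C^2}R^7\Delta^{-2}e^{-R}.\tag{S9}$$

*Step 3: a bound on the $m$th derivative.* Fix a real $t$ with $|t|\le s_0$. Let $\vartheta$ be a fixed smooth function equal to one on $|z|\le1$ and zero on $|z|\ge2$. Put $\psi_0(z)=\vartheta(z/R)(z-t)^{-m}$. Green's identity, applied outside a small disc around $t$, gives

$$\frac{(\log H_{s_0})^{(m)}(t)}{(m-1)!}=-\int\psi_0\,dD_{s_0}+\frac1{2\pi}\int_{R\le|z|\le2R}\log|H_{s_0}|\,\nabla^2\psi_0.$$

On the annulus, $|\nabla^2\psi_0|\le CR^{-m-2}$. By Lemma 5(iii), applied to the four factors of $H_{s_0}$, the last term is $O(R^{1-m})=o(\Delta)$.

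Apply (S9) to $\psi=(1-\vartheta)\psi_0$. This function is smooth, has bounded $C^2$ norm, and agrees with $\psi_0$ on $|z|\ge2$. For $|z|\ge4$,

$$|\psi(z-\Delta s_0)-\psi(z)|\le C\Delta|z|^{-m-1}.$$

The measures $D_{s_0}$ and $D_{iy}$ vanish on $|z|\le1/(5\delta)$. The counting bound therefore gives $\int|z|^{-m-1}d|D_{iy}|\le C\delta$. The last term of (S9) is $o(\Delta)$, because $\Delta>R^{-4M}$. We conclude that

$$\sup_{t\in[-s_0,s_0]}|(\log H_{s_0})^{(m)}(t)|\le C\delta\Delta+o(\Delta).\tag{S10}$$

*Step 4: conclusion.* Take logarithms in (S7) with $s=s_0$. By (S10), every $m$th finite difference on $[-s_0,s_0]$ of

$$\frac{\log\varphi_a(t+\Delta s_0)-\log\varphi_a(t)}{\Delta s_0}$$

has modulus at most $C\delta+o(1)$. Since $\Delta\to0$, this quotient differs from $\varphi_a'(t)/\varphi_a(t)$ by $o(1)$, uniformly in $t$ and $a$. Hence $\nu_0\le C\delta$, as required. ∎

**Lemma 5.** *Let $F$ be entire, with $|F(z)|\le30e^{|z|}$ and $|F(0)|\ge2^{-8}$. There is an absolute constant $C$ such that, for $R\ge1$:*

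*(i) $F$ has at most $CR$ zeros in $|z|\le6R$;*

*(ii) $|F|\ge e^{-CR^2}$ on $|z|\le3R$, outside a set of area at most $CRe^{-2R}$;*

*(iii) the $L_2$ norm of $\log|F|$ on $|z|\le3R$ is at most $CR^2$.*

*Proof.* Part (i) follows from Jensen's formula. Divide $F$ by the Blaschke product of its zeros $z_j$ in $|z|<6R$, and apply Harnack's inequality to the zero-free quotient. For $|z|\le3R$, this gives

$$-CR+\sum_j\log\frac{|z-z_j|}{9R}\le\log|F(z)|\le CR.$$

Removing discs of radius $e^{-R}$ around the zeros proves (ii). Each term of the sum has $L_2$ norm at most $CR$, which proves (iii). ∎
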